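# Column Elimination by Relevance Can Make the Analytic Center Cutting Plane Method Run Forever

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goffin, Luo and Ye proved that the cutting plane method from approximate analytic centers, keeping every cut, needs $O^*(m^2/\epsilon^2)$ oracle calls for a convex subset of $[0,1]^m$ that contains a ball of radius $\epsilon$. We show that discarding the least relevant cuts, those of smallest leverage, can destroy termination altogether. There is an absolute constant $\gamma>0$ such that, for all small $\epsilon$ and all $m\ge\epsilon^{-2}$, an adaptive oracle for the cube $[0,2\epsilon]^m$ can make the method run forever. This happens if the method keeps the $N$ most relevant cuts, where $m\le N\le m\epsilon^{-\gamma}$, or if it deletes cuts of leverage below $\sigma$, where $\epsilon^\gamma\le\sigma\le1/6$. The faces of the initial cube are always kept. For $m=\lceil\epsilon^{-2}\rceil$, the bounds $m\epsilon^{-\gamma}$ and $\epsilon^\gamma$ are best possible up to the value of $\gamma$.

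**Keywords:** Convex feasibility problem, analytic center, column elimination, cutting planes, counterexample.

**AMS subject classification:** 90C25, 90C60.

## 1 Introduction

Let $\Gamma\subset[0,1]^m$ be a convex set that contains a ball of radius $\epsilon$. Given a point $\bar y$ of the cube, an oracle either confirms that $\bar y\in\operatorname{int}\Gamma$ or returns a cut $a^Ty\le a^T\bar y$ that is valid on $\Gamma$. The task is to find a point of $\operatorname{int}\Gamma$.

The method of Sonnevend [10], Goffin, Haurie and Vial [5] and Ye [12] calls the oracle at the analytic center of the inequalities collected so far. Nesterov [8] estimated the efficiency of a variant. Goffin, Luo and Ye [6] showed that the original method, with approximate centers, stops after $O^*(m^2/\epsilon^2)$ calls, where $O^*$ hides a logarithmic factor. Their method keeps all its cuts, so this is also their bound on the number of columns in its Newton systems. We ask how far that number can be reduced.

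The customary remedy ranks the cuts by their distance from the center in the norm of the barrier Hessian and drops the farthest. Equivalently, it drops the cuts of least *leverage*. Boyd, Vandenberghe and Skaf [4] describe this rule, with the number of constraints held to a small multiple of $m$. Badenbroek and de Klerk [3] also prune constraints, and point out that their algorithm is not well suited to a complexity analysis.

Deletion by leverage is known to be sound for other centers. It is part of Vaidya's volumetric method [11], which Anstreicher [1] proved polynomial with central cuts and at most $25m$ constraints. It is also used by Lee, Sidford and Wong [7] and, recently, by Obozov and Gasnikov [9], whose barriers contain a volumetric term. For analytic centers, the closest result is the polynomial method of Atkinson and Vaidya [2]. That method backs off its cuts, and deletes a cut only if its leverage is small and its slack has doubled relative to a stored value. We know of no earlier convergence proof or counterexample for deletion by leverage alone at analytic centers.

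In this paper we give a counterexample (Theorem 6.1). For small $\epsilon$ and $m\ge\epsilon^{-2}$, it defeats every budget between $m$ and $m\epsilon^{-\gamma}$ cuts, and every leverage threshold between $\epsilon^\gamma$ and $1/6$. In particular, all budgets between $m$ and $m^{1+\gamma/2}$ fail when $m$ is large. The centers may be exact, or chosen arbitrarily within the tolerance $1/100$ of [6]. Theorem 6.2 gives conditions under which the bound of [6] does survive.

The result is a worst-case statement, with three restrictions. The faces of the cube are never deleted, since the oracle is defined only on the cube. The oracle may choose its answer according to the history of the run, as the bound of [6] allows. Finally, we have not optimized the constants, and the dimension needed is very large.

The example uses two blocks of coordinates. The oracle spends the coordinates of one block on cuts that make all existing cuts on the other block look irrelevant. It then has the new cuts deleted as well, leaving only simple bounds on the spent block. The main estimate (Lemma 4.1) shows that this frees more coordinates than it spends. Hence the two blocks can exchange roles forever.

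## 2 Preliminaries

A *list* consists of the $2m$ faces of the cube and finitely many cuts, all written as $a_j^Ty\le c_j$. Let $\Omega$ be the polytope it defines. For $y\in\operatorname{int}\Omega$, put

$$s_j=c_j-a_j^Ty,\qquad \phi(y)=\sum_j\ln s_j,\qquad H=\sum_j\frac{a_ja_j^T}{s_j^2},\qquad \delta(y)^2=\nabla\phi(y)^TH^{-1}\nabla\phi(y).$$

The analytic center maximizes $\phi$. We denote its slacks by $\bar s_j$ and the maximum by $P$. If $\delta=\delta(y)<1$, then [6, Lemma 2.1] gives

$$\sum_j w_j\frac{a_j}{s_j}=0\quad\text{for some weights with } |w_j-1|\le\delta, \tag{2.1}$$

$$P-\phi(y)\le\frac{\delta^2}{1-\delta^2},\qquad \Big|\frac{\bar s_j}{s_j}-1\Big|\le\frac{\delta}{1-\delta}. \tag{2.2}$$

By a *center* we mean any point with $\delta(y)\le1/100$.

The *leverage* of inequality $j$ at $y$ is

$$\ell_j=\frac{a_j^TH^{-1}a_j}{s_j^2}=\max_{z\ne0}\frac{(a_j^Tz/s_j)^2}{\sum_i(a_i^Tz/s_i)^2}. \tag{2.3}$$

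Thus $\ell_j^{-1/2}$ is the distance from $y$ to the $j$th hyperplane in the norm of $H$. Centers and leverages do not depend on how the inequalities are scaled. The faces $y_i\ge0$ give $H\succeq\operatorname{diag}(y)^{-2}$, so

$$\ell_j\le\frac1{s_j^2}\sum_{i=1}^m(a_j)_i^2\,y_i^2. \tag{2.4}$$

**Lemma 2.1** *Consider a list of at most $\nu$ inequalities in $\mathbb R^d$ whose hyperplanes all meet $[0,1]^d$. If $\Omega$ contains a ball of radius $\rho$, then every leverage at a center is at least $\rho^2/(d\nu^3)$.*

**Proof.** Let $y$ be a center and $x\in\Omega$. Multiplying (2.1) by $y-x$ gives $\sum_iw_is_i(x)/s_i(y)=\sum_iw_i$. Hence $0\le s_i(x)/s_i(y)\le2\nu$ for all $i$.

Normalize $\|a_j\|=1$, so that $s_j\le\sqrt d$. The vector $z=2\rho a_j$ is a difference of two points of $\Omega$, so $|a_i^Tz|/s_i\le2\nu$ for all $i$. Insert this $z$ in (2.3). **Q.E.D.**

Now let $v$ be a coordinate whose coefficient is nonnegative in every inequality except $-v\le0$. If the other coordinates are frozen, each inequality with a positive coefficient of $v$ reads $v\le B$. We call $B$ its *limit*. A set of such inequalities is a *ladder* if its limits, in increasing order, satisfy $B_r\le0.505\,B_{r+1}$.

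**Lemma 2.2** *At a center, let $b$ be the smallest limit on such a coordinate $v$.*

*i) We have $v\le0.505\,b$.*

*ii) If the inequalities limiting $v$ form at most two ladders, then $v\ge b/6$.*

*iii) Suppose that $b$ is attained in a ladder, and that the limits outside this ladder satisfy $\sum b/B\le0.01$. Then $v\ge b/3.1$, and the inequality with limit $b$ has leverage greater than $1/6$.*

**Proof.** The $v$-component of (2.1) is $w_0/v=\sum_r w_r/(B_r-v)$. Keeping a single term gives $1.01/v\ge0.99/(b-v)$, which is (i).

Since $B_r-v\ge(B_r/b)(b-v)$, the same equation gives

$$\frac{b-v}{v}\le\frac{1.01}{0.99}\sum_r\frac b{B_r}.$$

One ladder contributes at most $1/0.495$ to the sum. So the right side is below $5$ in case (ii), and below $2.1$ in case (iii). This proves both lower bounds on $v$.

In case (iii) we also have $\sum_r(b/B_r)^2<1.35$. Taking $z$ along $v$ in (2.3), the leverage is at least

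$$\Big[\Big(\frac{b-v}v\Big)^2+\sum_r\Big(\frac b{B_r}\Big)^2\Big]^{-1}>\frac1{4.41+1.35}>\frac16.$$

**Q.E.D.**

## 3 Column Elimination Rules

We study the following method.

- **Step 0.** Start with the faces of the cube and no cuts.
- **Step 1.** Compute a center $y$ of the list and the leverages of the cuts at $y$.
- **Step 2.** Apply the elimination rule. If a cut was deleted, optionally return to Step 1.
- **Step 3.** Call the oracle at $y$. Stop if $y\in\operatorname{int}\Gamma$. Otherwise append the cut and return to Step 1.

The option in Step 2 covers implementations that recenter after a deletion and those that do not. We consider two rules.

**Budget rule.** If there are more than $N$ cuts, delete a cut of least leverage.

**Threshold rule.** If some cut has leverage below $\sigma$, delete a cut of least leverage. Further cuts of leverage below $\sigma$ may be deleted with it, in increasing order of leverage.

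Ties are broken arbitrarily. An iteration without a call deletes a cut, so a run that does not stop makes infinitely many calls. When we describe the oracle's answer at $y$, "the list" means the one for which $y$ was computed in Step 1.

## 4 Struts and Their Leverages

Let $m\ge\epsilon^{-2}$. Until the end of the proof of Theorem 6.1, $\epsilon$ is below a sufficiently small absolute constant. Put

$$h=\lfloor\epsilon^{-2/3}\rfloor,\qquad p=\lceil1.2\,h\ln h\rceil,\qquad \tau=h^{-1.1},\qquad K=\lfloor10^{-5}\ln h\rfloor,\qquad \sigma_0=3^{-300K},$$

$$t_j=\exp\Big(1+\frac{j-p}h\Big),\qquad j=-1,0,\dots,p.$$

Let $q$ be the largest multiple of $6$ for which $n:=7pq/6\le m/4$. Then

$$\frac{h^3}5\le n\le1.41\,qh\ln h,\qquad h^{-1.2}\le t_0\le3h^{-1.2},\qquad \sigma_0\ge h^{-0.01},\qquad \epsilon\le h^{-1.5}. \tag{4.1}$$

Choose two disjoint blocks of $n$ coordinates. These coordinates are *active*, and the other $m-2n\ge m/2$ are *passive*. At any time one block is *old* and the other is *new*. We write $u_1,\dots,u_n$ for the old block and

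$$T=\frac1n\sum_{i=1}^nu_i .$$

The new block is divided into groups $1,\dots,p$, each consisting of $q$ coordinates called *pins*, and $n/7$ *spare* coordinates.

There are two kinds of *active cuts*, both with nonnegative normals.

- A *bound* is a cut $y_i\le B$ on an active coordinate. We call $B$ its *level*.
- A *strut* on a pin $v$ of group $g$ is a cut $v\le\theta\,(1-T/t_g)$ with $\theta>0$.

A pin is *mounted* if it carries no bound and carries a strut with $\theta\le1/100$. It is *capped* if it carries a bound of level at most $6\tau$.

A list is *admissible with front $j$*, where $0\le j\le p$, if the following hold.

- **(A1)** Every cut is a bound of level at least $\tau$, a strut with $\theta\ge1/600$, or a *passive cut*, that is, one involving only passive coordinates.
- **(A2)** The bounds on each active coordinate $y_i$, together with the face $y_i\le1$, form a ladder. The struts on each pin form a ladder.
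- **(A3)** All pins in groups $g>j$ are mounted. No pin in a group $g<j$ carries a strut.

Condition (A2) does not depend on the point, since the limits of two struts on one pin are in the ratio of their values of $\theta$. It divides the active cuts among fewer than $4n$ ladders.

The next lemma says that the mounted groups hold the old block below the front, although there are only $6n/7$ pins in all.

**Lemma 4.1** *At a center of an admissible list with front $j$,*

$$T<t_{j-1}\qquad\text{and}\qquad\max_iu_i\le3t_j\ln h.$$

**Proof.** If $j>p-h$, then $t_{j-1}\ge1$ and both claims are trivial. Otherwise the groups $j+1,\dots,j+h$ are mounted.

Consider the lowest strut on a mounted pin $v$ of group $g$. Its limit is $b=\theta(1-T/t_g)\le0.01$, and the only limit on $v$ outside the ladder of struts is $1$. So Lemma 2.2(iii) gives $b/(b-v)\ge3.1/2.1$. The contribution of this strut to the $u_i$-component of (2.1) is therefore

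$$\frac{w\,\theta}{n\,t_g\,(b-v)}=\frac wn\cdot\frac b{b-v}\cdot\frac1{t_g-T}\ge\frac{1.46}{n\,(t_g-T)}.$$

The only negative term in that component comes from the face $u_i\ge0$. Hence

$$u_iF\le1.01\,n\quad\text{for all } i,\qquad\text{where}\quad F=1.46\,q\sum_{r=1}^h\frac1{t_{j+r}-T}. \tag{4.2}$$

Since $t_{j+r}\le2.72\,t_j$, we have $F\ge1.46\,qh/(2.72\,t_j)$. The second claim now follows from (4.1).

Suppose that $T\ge t_{j-1}$. Using $1/(\exp(x)-1)\ge1/x-1/2$ for $x>0$, we obtain

$$TF\ge1.46\,q\sum_{r=1}^h\frac1{\exp((r+1)/h)-1}\ge1.46\,q\sum_{r=1}^h\Big(\frac h{r+1}-\frac12\Big)\ge1.46\,qh\,(\ln h-1.2).$$

On the other hand, averaging (4.2) over $i$ gives $TF\le1.01\,n\le1.43\,qh\ln h$. These inequalities are incompatible for large $h$. **Q.E.D.**

**Lemma 4.2** *The following hold at a center of an admissible list with front $j$.*

*i) The lowest strut on a mounted pin, the lowest bound on a capped pin, and the lowest bound on a spare coordinate have leverage greater than $1/6$.*

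*ii) Every strut on a capped pin has leverage below $\sigma_0$. If $j=0$, so does every bound on the old block.*

*iii) A ladder from (A2) with at least two cuts contains a cut of leverage below $1/6$. One with at least $r$ cuts, where $r\in\{K,300K\}$, contains a cut of leverage below $3^{-r}$.*

**Proof.** Any strut belongs to a group $g\ge j$. By Lemma 4.1, its limit $B$ on its pin $v$ satisfies

$$B\ge\theta\,(1-\exp(-1/h))\ge\frac\theta{2h}\ge\frac1{1200\,h}. \tag{4.3}$$

Its slack is $B-v\ge0.495B\ge\theta/(5h)$. So the old block contributes at most

$$\frac{25h^2}{\theta^2}\cdot\frac{\theta^2}{n^2t_g^2}\cdot n\,(3t_j\ln h)^2\le\frac{225\,h^2\ln^2h}n\le h^{-1/2}$$

to the right side of (2.4). Consequently, a strut on $v$ with limit $B$ has leverage at most

$$\Big(\frac v{B-v}\Big)^2+h^{-1/2}. \tag{4.4}$$

By (2.4), the same estimate holds for a bound $v\le B$ on any active coordinate.

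i) Lemma 2.2(iii) applies in each case. For a mounted pin this was checked above, and a spare coordinate has only one ladder. For a capped pin, (4.3) shows that the struts contribute $O(\tau h)=O(h^{-0.1})$ to $\sum b/B$.

ii) For a strut on a capped pin, $v/B\le7200\,\tau h=O(h^{-0.1})$. For a bound on the old block with $j=0$, Lemma 4.1 gives $u_i/B\le3t_0\ln h/\tau=O(h^{-0.1}\ln h)$. In both cases (4.4) is below $h^{-0.01}\le\sigma_0$.

iii) Let $B$ be the limit of the highest cut in a ladder with at least $r$ cuts. Lemma 2.2(i) gives $v\le0.505^rB$. For $r=2$, (4.4) is at most $0.118+h^{-1/2}<1/6$. For $r\in\{K,300K\}$, it is at most $2\cdot0.256^r+h^{-1/2}$. This is below $3^{-r}$, because $K$ is large and $3^{-r}\ge h^{-0.01}$. **Q.E.D.**

## 5 Filling a Large Budget

If $N>4nK$, the oracle will use up the excess budget on passive cuts whose leverages are not too small. This section is needed only in that case.

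Suppose that the coordinates are partitioned into sets, and that no cut involves two different sets. Then $H$ is block diagonal. A center restricts to a center on each set, and leverages can be computed within each set. So we may treat one set at a time.

**Lemma 5.1** *There is an absolute constant $C\ge1$ with the following property. Let $R\ge2$ be an integer and $d=\lceil\log_2R\rceil+1$. Starting from $[0,1]^d$, and with no deletions, the oracle can issue any number of cuts up to $R$, all valid on $[0,R^{-C}]^d$. At every center of the resulting list, each cut has leverage at least $R^{-C}$.*

**Proof.** Call the coordinates $x_1,\dots,x_d$, put $\nu=R+2d$, and let $\kappa\in(0,1)$ be fixed below. In stage $i=1,\dots,d-1$, the oracle issues $2^i$ cuts of the form

$$x_i\le\theta\,(x_{i+1}+\kappa),$$

with $\theta>0$ chosen so that the cut passes through the current center. It stops when it has issued the required number of cuts, which is possible since $2^d-2\ge R$.

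Let $\phi_k$, $P_k$ and $x^k$ be the potential, its maximum and the queried center after $k$ cuts, and let $G_k=P_k-\phi_k$. Let $z$ be interior to the polytope after $k+1$ cuts, and let $s$ be the slack of cut $k+1$ at $z$. At the point $(1-1/\nu)x^k+z/\nu$, this cut has slack $s/\nu$. Each of the at most $\nu-1$ other slacks is at least $1-1/\nu$ times its value at $x^k$. With (2.2), this gives $P_{k+1}\ge P_k-2+\ln(s/\nu)$, that is,

$$G_k(z)\le G_{k+1}(z)+2+\ln\nu. \tag{5.1}$$

Suppose that stage $i$ begins after $k$ cuts, and let $z=x^l$ be a center at which a cut of this stage is made. Then $l-k<2^i$ and $G_l(z)<1$, so (5.1) gives

$$G_k(z)\le2^i(2+\ln\nu).$$

For a lower bound, note that the $i$th unit vector satisfies the first $k$ cuts. At the midpoint of this vector and $z$, each of the $2d+k\le2d+2^i$ slacks is at least half its value at $z$. For the $2^{i-1}$ cuts of stage $i-1$, the ratio is at least $1/(2(z_i+\kappa))$. If $i=1$, the face $x_1\ge0$ takes their place. Hence

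$$G_k(z)\ge2^{i-1}\ln\frac1{z_i+\kappa}-(2d+2^i)\ln2.$$

Together these give

$$\ln\frac1{z_i+\kappa}\le4+2\ln\nu+(2d+2)\ln2\le C_1\ln R,$$

where $C_1$ is an absolute constant. Take $\kappa=R^{-C_1}/2$. Then $z_i\ge\kappa$, so $\theta\ge\kappa/2$, and all cuts are valid on $[0,\kappa^2/2]^d$. Lemma 2.1 with $\rho=\kappa^2/4$ completes the proof. **Q.E.D.**

## 6 The Cutting Plane Method with Column Elimination: Nontermination and Termination

Put $\gamma=10^{-6}/C$. Suppose that the method uses the budget rule with $m\le N\le m\epsilon^{-\gamma}$, or the threshold rule with $\epsilon^\gamma\le\sigma\le1/6$. For small $\epsilon$,

$$3^{-K}\le\epsilon^{6\cdot10^{-6}}\le\epsilon^\gamma. \tag{6.1}$$

**Preparation.** There is no preparation under the threshold rule. Under the budget rule, let $N'=\min(N,4nK)$ and $R=\lceil\epsilon^{-2\gamma}\rceil$.

The oracle first issues $N-N'$ passive cuts, applying Lemma 5.1 to disjoint sets of $d$ passive coordinates. There is room for them, since $\lfloor m/(2d)\rfloor R\ge m\epsilon^{-\gamma}$. We have $R^{-C}\ge\epsilon^{3\cdot10^{-6}}$. So these cuts are valid on $[0,2\epsilon]^m$, and their leverages are at least $3^{-K}$ as long as none of them is deleted.

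The oracle then issues $N'$ bounds on the old block, at most $4K$ on each coordinate. By Lemma 2.2(i) and (iii), they form ladders with levels at least $3.1^{-4K}\ge\tau$. The list now has $N$ cuts, and nothing has been deleted.

**Rounds.** A round starts from a list that is admissible with front $p$ and has no cut involving the new block. The oracle carries out the tasks below in order, placing each cut through the queried center. At each call it works on the first task that it has not yet completed.

1. For $j=p,p-1,\dots,1$, and for each pin of group $j$ in turn, issue struts on the pin until it is mounted. The front is $j$.
2. Issue fillers until the old block carries no bound. The front is $0$.
3. For $j=1,2,\dots,p$, with front $j$:
   - (a) for each pin of group $j$ in turn, issue bounds on the pin until it is capped;
   - (b) issue fillers until group $j$ carries no strut.

A *filler* is a bound on an available spare coordinate. A spare coordinate is *available* if it carries fewer than $100K$ bounds and has received fewer than $\frac12\ln h$ fillers in this round. Fillers let the oracle pass the time while it waits for a deletion.

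At the end of a round, all active cuts are bounds on the new block. The two blocks then exchange names, and the next round starts.

The next three lemmas concern the run after the preparation. We first record what the elimination rules do.

**Lemma 6.1** *As long as the lists in Step 1 are admissible, the following hold.*

*i) Every deleted cut is active and has leverage below $1/6$.*

*ii) There are at most $4nK+1$ active cuts.*

*iii) If some cut has leverage below $\sigma_0$ in the iteration that follows a call, then a cut of leverage below $\sigma_0$ is deleted in that iteration.*

**Proof.** If there are at least $4nK$ active cuts, some ladder has at least $K$ of them. By Lemma 4.2(iii), some active cut then has leverage below $3^{-K}$.

Under the threshold rule there are no passive cuts, and $\sigma_0\le3^{-K}\le\sigma\le1/6$ by (6.1). This gives (i) and (iii). A deletion occurs whenever there are $4nK$ cuts, which gives (ii).

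Under the budget rule there are $N+1$ cuts after every call, and exactly one, of least leverage, is deleted in the next iteration. This gives (iii). Assume inductively that no passive cut has been deleted. Then $N'+1$ of these cuts are active, which gives (ii). Since $N\ge m\ge4n$, we have $N'+1>4n$. So some ladder has two cuts, and the deleted cut has leverage below $1/6$. If there are passive cuts, then $N'=4nK$. In that case the deleted cut has leverage below $3^{-K}$, so it is active. **Q.E.D.**

**Lemma 6.2** *As long as a spare coordinate is available whenever a filler is required, the list stays admissible with the stated front. Within a round, capped pins stay capped, and every filler of that round has leverage at least $\sigma_0$ while it is in the list.*

**Proof.** We use induction on the iterations. By Lemmas 6.1(i) and 4.2(i), deletions leave mounted pins mounted and capped pins capped. The order of the tasks then preserves (A3).

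At the queried center, the limit of a new cut equals the value of the coordinate on which it is placed. By Lemma 2.2(i), the cut extends its ladder downward. This preserves (A2).

For (A1), we check the three kinds of new cuts.

*Struts.* When a strut is issued on a pin $v$ of group $j$, we have $T<t_j$ by Lemma 4.1. The pin carries no bound and is not yet mounted, so all its limits are at least $(1-T/t_j)/100$. Lemma 2.2(ii) gives $\theta=v/(1-T/t_j)\ge1/600$.

*Bounds on pins.* The pin is not yet capped, so by (4.3) all its limits exceed $6\tau$. By Lemma 2.2(ii), the new level is at least $\tau$.

*Fillers.* The lowest bound on a spare coordinate is never deleted. By Lemma 2.2(iii), each filler therefore has at least $1/3.1$ times the level of the preceding filler on its coordinate, and the first has level at least $1/3.1$. Thus all levels are at least $3.1^{-1-(\ln h)/2}\ge\tau$.

It remains to estimate the leverage of a filler. Bounds on one coordinate are parallel, so their leverages are inversely proportional to their squared slacks. They are therefore deleted from the highest down, and the fillers present on a coordinate were issued on it consecutively. There are at most $100K$ of them. If the lowest has level $b$, it has slack at least $0.495\,b$ and leverage above $1/6$. The others have slack at most $3.1^{100K-1}b$. Hence every leverage is at least

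$$\frac16\Big(\frac{0.495}{3.1^{100K-1}}\Big)^2\ge27^{-100K}=\sigma_0.$$

**Q.E.D.**

**Lemma 6.3** *A spare coordinate is available whenever a filler is required.*

**Proof.** Suppose that this first fails at some call. Lemmas 6.1 and 6.2 apply up to that call. We count the fillers issued so far in its round.

Let $X$ be the number of active cuts that are not fillers of this round, counted at each call just before the new cut is appended. At the start of the round, $X\le4nK+1$.

Say that a call is *paid* if some cut has leverage below $\sigma_0$ in the next iteration. By Lemmas 6.1 and 6.2, that iteration then deletes an active cut which is not a filler of this round. So a paid filler lowers $X$ by at least one, and any other paid call does not raise $X$.

Consider the task of mounting or capping one pin. It adds cuts to a single ladder, which initially contains no cut. Take the last call of the task after which this ladder has fewer than $300K$ cuts. Through that call, $X$ has risen by less than $300K$. All later calls of the task are paid, by Lemma 4.2(iii). There are $2pq\le2n$ such tasks, so together they raise $X$ by at most $600nK$.

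Now consider one of the $p+1$ tasks that issue fillers. After each of its calls, except possibly the last, a cut whose deletion is awaited is still in the list. By Lemma 4.2(ii), these calls are paid.

Since $X\ge0$, the number of fillers issued in the round is at most

$$(4nK+1)+600nK+(p+1)\le605nK.$$

So at most $1210\,nK/\ln h<n/20$ spare coordinates have received $\frac12\ln h$ or more fillers. By Lemma 6.1(ii), at most $(4nK+1)/(100K)\le n/20$ of them carry $100K$ or more bounds. There are $n/7>n/10$ spare coordinates, so one is available. This is a contradiction. **Q.E.D.**

**Theorem 6.1** *There are absolute constants $\gamma,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $m\ge\epsilon^{-2}$ and $\Gamma=[0,2\epsilon]^m$. Suppose that the method of Section 3 uses either*

- *the budget rule with $m\le N\le m\epsilon^{-\gamma}$, or*
- *the threshold rule with $\epsilon^\gamma\le\sigma\le1/6$.*

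*Then an oracle whose answers depend on the history of the run can answer every call with a cut valid on $\Gamma$. The method never stops, however it chooses its centers, breaks ties, and uses its options in Step 2.*

**Proof.** By Lemmas 6.2 and 6.3, the strategy above supplies a cut through every queried point, and every cut satisfies (A1). This holds whether the rounds succeed one another forever or some task never ends.

The passive cuts are valid on $\Gamma$ by construction. The bounds are valid because $2\epsilon\le\tau$. On $\Gamma$ we have $T\le2\epsilon\le t_0/2$ by (4.1), so for every strut

$$\theta\,(1-T/t_g)\ge\frac1{1200}\ge2\epsilon\ge v.$$

Thus all cuts are valid, and no queried point lies in $\operatorname{int}\Gamma$. **Q.E.D.**

We finish with conditions under which the bound of [6] survives. Let $k^*=O^*(m^2/\epsilon^2)$ be the bound of [6, Theorem 6.1] on the number of cuts when nothing is deleted. For a cut $j$, let $r_j=(a_j^TH^{-1}a_j)^{1/2}$, evaluated at the center where the cut was generated, before it was appended. The slack test in part (ii) is adapted from Atkinson and Vaidya [2], and the proof follows [6].

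**Theorem 6.2** *Let $\Gamma\subset[0,1]^m$ be convex and contain a ball of radius $\epsilon<1/2$. For every oracle, the method stops after $O^*(m^2/\epsilon^2)$ calls in each of the following cases.*

*i) It uses a budget $N\ge k^*$, or a threshold $\sigma\le\epsilon^2/(m(2m+k^*)^3)$.*

*ii) Step 2 is replaced by any rule that deletes a cut $j$ only if $\ell_j\le1/6$ and $s_j\ge2r_j$, and that returns to Step 1 after each deletion.*

**Proof.** i) No cut is ever deleted. For the threshold, this follows from Lemma 2.1.

ii) Normalize $\|a_j\|=1$, and let $\bar r_j$ be the analogue of $r_j$ at the exact analytic center. By (2.2), $\bar r_j\le1.02\,r_j$. By [6, Lemma 4.1], appending cut $j$ replaces $P$ by at most $P+\ln\bar r_j$.

Deleting cut $j$ leaves a Hessian that is at least $\frac56H$. So for the shortened list,

$$\delta(y)^2\le\tfrac65\,(0.01+6^{-1/2})^2\le0.21.$$

By (2.2), the deletion replaces $P$ by at most $P-\ln(2r_j)+0.27$. A cut that is appended and later deleted thus contributes at most $\ln1.02-\ln2+0.27<-0.4$ to $P$.

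Suppose that $k$ cuts are present and $D$ have been deleted. Number the present cuts in order of generation. Each was generated in the presence of the earlier ones, so the Hessian defining $\bar r_j$ is at least $8I+\frac1m\sum_{i<j}a_ia_i^T$ by [6, Lemma 6.3]. Then [6, Lemma 6.5] gives

$$\frac m2+\sum_{j=1}^k\bar r_j^2\le M:=\frac m2+2m^2\ln\Big(1+\frac k{8m^2}\Big).$$

The ball in $\Gamma$ gives $P\ge(2m+k)\ln\epsilon$, and initially $P=2m\ln\frac12$. By concavity of the logarithm,

$$0.4\,D\le\frac{2m+k}2\,\ln\frac M{\epsilon^2(2m+k)}\le\frac M{2\epsilon^2}.$$

Since $D\ge0$, the first inequality gives $2m+k\le M/\epsilon^2$, and hence $k=O^*(m^2/\epsilon^2)$. The second then gives $D=O^*(m^2/\epsilon^2)$. **Q.E.D.**

For $m=\lceil\epsilon^{-2}\rceil$, part (i) shows that a budget $m\epsilon^{-O(1)}$ or a threshold $\epsilon^{O(1)}$ is safe. So the upper limit on $N$ and the lower limit on $\sigma$ in Theorem 6.1 can be improved only in the value of $\gamma$. We do not know its best value, or the smallest dimension in which a budget such as $5m$ fails. Our proof also does not cover rules that let the list grow and then remove a fixed fraction of it at once.
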